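# The automatic restart can jam a spectral conjugate gradient projection method: sharp complexity for Hölder monotone equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Shi's spectral conjugate gradient method for convex constrained monotone equations uses the RMIL parameter, because it restarts automatically after a short step. We ask whether this prevents long runs of short steps, and show that it does not. Let the mapping be monotone and $\nu$-Hölder with constant $L$, let a solution lie within distance $R$, and let $\sigma$ be the line search constant. When $(\varepsilon/L)^{1/\nu}$ is small compared with $\varepsilon$ and $R$, the worst-case number of iterations needed to reach residual $\varepsilon$ has the exact order $R^2L^{4/\nu}\sigma^{-2}\varepsilon^{2-4/\nu}$. The lower bound holds without constraints in $\mathbb R^4$, for every conjugate parameter with the same restart property. Aiming the direction at the previous trial point reduces the count to $O(R^2(L/\varepsilon)^{2/\nu})$, up to a squared logarithm and independently of $\sigma$, with the line search unchanged. Under constraints this remedy also uses a different projection. With the original projection, no direction satisfying the usual angle and length conditions lowers the order.

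**KEYWORDS:** nonlinear monotone equations, spectral conjugate gradient method, derivative-free projection method, restart, iteration complexity

**MSC2010:** 90C30 65K05 90C60

## INTRODUCTION

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex. This paper concerns the equations
$$F(x)=0,\qquad x\in\Omega, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Hölder continuous. That is, for some $L>0$ and $\nu\in(0,1]$ and all $x,y\in\mathbb R^n$,
$$(F(x)-F(y))^{\mathrm T}(x-y)\ge0, \tag{2}$$
$$\|F(x)-F(y)\|\le L\|x-y\|^\nu. \tag{3}$$

Many derivative-free methods for (1) rest on the hyperplane projection technique of Solodov and Svaiter [1]. Zhang and Zhou [2] combined it with spectral gradient directions, Wang et al [3] treated convex constraints, and Li and Li [4] used Polak–Ribière–Polyak (PRP) directions. Gonçalves and Menezes [5] and Ou and Li [6] analysed whole classes of directions. Recently, Hamiss et al [7] proved convergence of a spectral conjugate gradient projection method without Lipschitz continuity. For Lipschitz mappings, the usual proofs give residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. For Hölder mappings, a benchmark is the bound $O(\varepsilon^{-2/\nu})$ of Dang and Lan [8] for the extragradient method on variational inequalities.

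Shi [9] built a method for (1) on the RMIL parameter of Rivaie et al [10]. The reason for this choice is that the parameter is small after a short step, so the direction returns to the negative residual. In minimization, such an automatic restart is the classical protection against jamming; see Powell [11] and Gilbert and Nocedal [12]. Shi recommended the method for nonsmooth equations and proved convergence, without a rate, for Lipschitz mappings. In a projection method, however, the next iterate is not the point found by the line search. Does the restart still protect against jamming?

In this paper, we show that the restart can make a jam persist. Let $R$ bound the initial distance to a solution, let $\sigma$ be the line search constant, and put
$$\delta=\Big(\frac\varepsilon L\Big)^{1/\nu},\qquad K=\frac{R^2\varepsilon^2}{\sigma^2\delta^4}=\frac{R^2L^{4/\nu}}{\sigma^2\varepsilon^{4/\nu-2}}. \tag{4}$$
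Suppose that $\delta$ is a sufficiently small fraction of $\min\{\varepsilon,R\}$. For $\nu<1$ this holds for all small $\varepsilon$, and for $\nu=1$ it holds when $L$ and $LR/\varepsilon$ are large. We prove the following.

- Shi's method needs $O(K)$ iterations (Theorem 1). This order is attained without constraints in $\mathbb R^4$, and no other restarting parameter avoids it (Theorem 3).
- A variant that aims at the previous trial point needs $O(R^2\delta^{-2}\log^2(2\varepsilon/\delta))$ iterations with the same line search (Theorem 2). Without constraints, only the direction is changed.
- With constraints, the variant also changes the projection. If the original projection is kept, every direction satisfying the usual angle and length conditions needs order $K$ iterations on a problem in $\mathbb R^3$ (Theorem 4).

For $\nu=1/2$, for example, the exponent of $1/\varepsilon$ falls from $6$ to $4$. For $\nu=1$, the factor $L^4/\sigma^2$ becomes $L^2\log^2L$; the value used in [9] is $\sigma=10^{-4}$. Theorem 1 follows from the standard distance estimate. To our knowledge, the lower bounds and the separation given by Theorem 2 are new.

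We write $\|\cdot\|$ for the Euclidean norm, $P_C[\cdot]$ for the projection onto a closed convex set $C$, $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$.

## ALGORITHM

The direction of [9] is $d_0=-F_0$ and, for $k\ge1$,
$$d_k=-\theta_kF_k+\beta_kd_{k-1},\qquad \theta_k=1+\beta_k\frac{F_k^{\mathrm T}d_{k-1}}{\|F_k\|^2}, \tag{5}$$
with the RMIL parameter
$$\beta_k=\frac{F_k^{\mathrm T}y_{k-1}}{\|d_{k-1}\|^2}. \tag{6}$$
Cheng [13] used the form (5) with the PRP parameter. If $\Pi_k$ is the orthogonal projector onto $F_k^\perp$, then (5) reads
$$d_k=-F_k+\beta_k\Pi_kd_{k-1}. \tag{7}$$
Hence $F_k^{\mathrm T}d_k=-\|F_k\|^2$ and $\|d_k\|\ge\|F_k\|$. With the parameter (6) we also have
$$\|d_k+F_k\|\le\|F_k\|\,\frac{\|y_{k-1}\|}{\|d_{k-1}\|}. \tag{8}$$

**Algorithm 1** (Shi [9], with a feasible initial point)

**Step 1:** Fix $x_0\in\Omega$ and $\rho,\sigma\in(0,1)$, and let $k=0$.

**Step 2:** Stop if $F_k=0$. Otherwise compute $d_k$ from (5) and (6).

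**Step 3:** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$-F(x_k+\alpha d_k)^{\mathrm T}d_k\ge\sigma\alpha\|d_k\|^2. \tag{9}$$

**Step 4:** Put $x_{k+1}=P_\Omega[x_k-\lambda_kF(z_k)]$, where $\lambda_k=F(z_k)^{\mathrm T}(x_k-z_k)/\|F(z_k)\|^2$.

**Step 5:** Increase $k$ by one and return to Step 2.

By continuity, Step 3 is finite whenever $F_k^{\mathrm T}d_k<0$, and (9) forces $F(z_k)\ne0$. By (2), the left side of (9) is nonincreasing in $\alpha$.

**Remark 1** We say that the parameters $\beta_k$ in (5) have the *restart property* if
$$|\beta_k|\le b\big(\|y_{k-1}\|/\|F_{k-1}\|\big) \tag{10}$$
for a nondecreasing function $b$ with $b(t)\to0$ as $t\to0$. This is a version of Property (∗) of [12]. The RMIL parameter, the PRP parameter $F_k^{\mathrm T}y_{k-1}/\|F_{k-1}\|^2$, their positive parts, and $\beta_k=0$ all satisfy (10) with $b(t)=t(1+t)$.

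The second algorithm uses the half-space
$$H_k=\{x\mid F(z_k)^{\mathrm T}(x-z_k)\le0\}.$$
We call a direction $d$ *good* at iteration $k$ if $\|d+F_k\|\le\frac12\|F_k\|$.

**Algorithm 2** Replace Steps 2 and 4 of Algorithm 1 by the following.

**Step 2′:** Stop if $F_k=0$. If $k\ge1$ and
$$\hat d_k=\frac{z_{k-1}-x_k}{\alpha_{k-1}}$$
is good, put $d_k=\hat d_k$. Otherwise compute $d_k$ from (5) and (6).

**Step 4′:** Put $x_{k+1}=P_{\Omega\cap H_k}[x_k]$.

**Remark 2** Step 4′ is the projection of Solodov and Svaiter [14]. For $\Omega=\mathbb R^n$ it coincides with Step 4, and $\hat d_k$ is then the component of $d_{k-1}$ orthogonal to $F(z_{k-1})$. Thus, after a short step, Algorithm 2 keeps a good direction almost unchanged instead of restarting. All its directions satisfy $F_k^{\mathrm T}d_k\le-\frac12\|F_k\|^2$ and $\|d_k\|\ge\frac12\|F_k\|$.

## GLOBAL CONVERGENCE AND COMPLEXITY

**Assumption A** (i) $F$ satisfies (2) and (3) on $\mathbb R^n$. (ii) $x_0\in\Omega$, and (1) has a solution $x^*$ with $\|x_0-x^*\|\le R$.

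Let $N_\varepsilon$ be the first index with $\|F_k\|\le\varepsilon$. Put
$$s_k=\lambda_k\|F(z_k)\|,\qquad u_k=\|x_{k+1}-x_k\|,\qquad \delta_0=4^{-1/\nu}\delta,$$
so that $L\delta_0^\nu=\varepsilon/4$. The first lemma is standard [1, 14].

**Lemma 1** *Let Assumption A hold. In Algorithm 1, $u_k\le s_k$ and $\sum_ks_k^2\le R^2$. In Algorithm 2, $\sum_ku_k^2\le R^2$.*

*Proof:* By (2), $x^*\in H_k$. For every closed convex set $C$ containing $x^*$,
$$\|P_C[x]-x^*\|^2\le\|x-x^*\|^2-\|P_C[x]-x\|^2.$$
For Algorithm 2, take $C=\Omega\cap H_k$ and sum over $k$. For Algorithm 1, note that $x_k-\lambda_kF(z_k)=P_{H_k}[x_k]$ lies at distance $s_k$ from $x_k$. Take $C=H_k$, and use that $P_\Omega$ is nonexpansive and fixes $x_k$ and $x^*$. □

**Lemma 2** *Let Assumption A hold and $\delta\le\varepsilon$. If $\|F_k\|>\varepsilon$ and $d_k$ is good, then*
$$\alpha_k\ge\underline\alpha:=\frac{2\rho\delta_0}{3\varepsilon},\qquad s_k\ge\frac{4\sigma\rho^2\delta_0^2}{5\varepsilon}.$$

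*Proof:* Let $r=\delta_0\|F_k\|/\varepsilon$. Then $\delta_0\le r\le\|F_k\|/4$, and
$$Lr^\nu\le L\delta_0^\nu\,r/\delta_0=\|F_k\|/4.$$
The angle between $d_k$ and $-F_k$ is at most $\pi/6$. So, if $\alpha\|d_k\|\le r$,
$$-\frac{F(x_k+\alpha d_k)^{\mathrm T}d_k}{\|d_k\|}\ge\Big(\frac{\sqrt3}2-\frac14\Big)\|F_k\|\ge r\ge\sigma\alpha\|d_k\|,$$
and (9) holds. Since $\|d_k\|\ge r$, the accepted length $\Delta=\alpha_k\|d_k\|$ is at least $\rho r$. The first bound follows from $\|d_k\|\le\frac32\|F_k\|$.

Next, because $\Delta/(\rho r)\ge1$,
$$\|F(z_k)\|\le\|F_k\|+L\Delta^\nu\le\frac54\|F_k\|\frac{\Delta}{\rho r}=\frac{5\varepsilon\Delta}{4\rho\delta_0}.$$
By (9), $s_k\ge\sigma\Delta^2/\|F(z_k)\|$. With $\Delta\ge\rho\delta_0$, this gives the second bound. □

**Theorem 1** *Let Assumption A hold and $\delta\le\varepsilon$. Then Algorithm 1 satisfies*
$$N_\varepsilon\le2\cdot4^{4/\nu}\rho^{-4}K.$$

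*Proof:* By Lemmas 1 and 2, the number of indices $k<N_\varepsilon$ with a good direction is at most
$$\frac{25}{16}\,\frac{R^2\varepsilon^2}{\sigma^2\rho^4\delta_0^4}.$$
If $k<N_\varepsilon$ and $d_k$ is not good, then $k\ge1$, and (8) gives $\|y_{k-1}\|>\frac12\|d_{k-1}\|>\varepsilon/2$. By (3), $s_{k-1}\ge u_{k-1}>\delta_0$. The number of such indices is therefore at most $R^2/\delta_0^2\le R^2\varepsilon^2/(16\delta_0^4)$. Adding the two counts proves the claim. □

In particular, Algorithm 1 either stops at a solution or gives $\liminf\|F_k\|=0$, for every $\nu\in(0,1]$. The restart has done part of its job: a direction that is not good can only follow a long step. However, a good direction guarantees only a step of order $\sigma\delta^2/\varepsilon$. The next lemma shows why Algorithm 2 cannot repeat such steps for long.

**Lemma 3** *If $d_k=\hat d_k$ in Algorithm 2, then $\alpha_k\le\rho\alpha_{k-1}$.*

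*Proof:* We have $x_k+\alpha_{k-1}d_k=z_{k-1}$ and $x_k\in H_{k-1}$. For $\alpha\ge\alpha_{k-1}$, monotonicity gives
$$-F(x_k+\alpha d_k)^{\mathrm T}d_k\le-F(z_{k-1})^{\mathrm T}d_k=\frac{F(z_{k-1})^{\mathrm T}(x_k-z_{k-1})}{\alpha_{k-1}}\le0.$$
So (9) fails for all these $\alpha$. □

**Theorem 2** *Let Assumption A hold and $\delta\le\min\{\varepsilon,R\}$. There is a constant $C$, depending only on $\nu$ and $\rho$, such that Algorithm 2 satisfies*
$$N_\varepsilon\le C\,\frac{R^2}{\delta^2}\log^2\frac{2\varepsilon}{\delta}$$
*for every $\sigma\in(0,1)$.*

*Proof:* Fix a finite $N\le N_\varepsilon$. Split $0,\dots,N-1$ into *cycles*, starting a new cycle at each index where $\hat d_k$ is not used. By Lemmas 2 and 3, a cycle has at most
$$m=1+\lfloor\log_{1/\rho}(1/\underline\alpha)\rfloor$$
indices.

Let $j,\dots,i-1$ be a cycle other than the last, so that $\hat d_i$ is not good. With $u_{-1}=0$, we claim that
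$$\sum_{k=j-1}^{i-1}u_k>\delta_1:=\frac\rho3\,16^{-1/\nu}\delta. \tag{11}$$

Suppose not. By (3), $\|F_i-F_j\|\le\varepsilon/16$, and $\|y_{j-1}\|\le\varepsilon/16$ if $j\ge1$. In that case $\|d_{j-1}\|>\varepsilon/2$, so (8) gives
$$\|d_j+F_j\|\le\tfrac18\|F_j\|.$$
This also holds for $j=0$. Thus all directions in the cycle are good, and $\alpha_k\ge\underline\alpha$ for $j\le k<i$.

Summing the identity $\hat d_{k+1}=d_k-(x_{k+1}-x_k)/\alpha_k$ over the cycle gives
$$\|\hat d_i-d_j\|\le\delta_1/\underline\alpha\le\varepsilon/8.$$
Since $\|F_j\|>\varepsilon$ and $\|F_i\|\ge\frac{15}{16}\|F_j\|$, we obtain
$$\|\hat d_i+F_i\|\le\frac\varepsilon8+\frac{\|F_j\|}8+\frac\varepsilon{16}\le\frac5{16}\|F_j\|\le\frac13\|F_i\|.$$
So $\hat d_i$ is good, a contradiction. This proves (11).

By the Cauchy–Schwarz inequality, $\sum_{k=j-1}^{i-1}u_k^2\ge\delta_1^2/(m+1)$. Each $u_k$ occurs in at most two of these sums. By Lemma 1, there are at most $2(m+1)R^2/\delta_1^2$ cycles before the last. Hence
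$$N\le m+2m(m+1)R^2/\delta_1^2,$$
and $m$ is at most a constant times $\log(2\varepsilon/\delta)$. □

## WORST-CASE TEST PROBLEMS

In this section, we construct two problems on which the order $K$ is attained. Both use the following planar mapping.

Let $J(w_1,w_2)=(-w_2,w_1)$ and $0\le\mu\le\frac12$. Define $G_\mu(0)=0$ and
$$G_\mu(w)=A(r)\frac wr+B(r)Jw,\qquad r=\|w\|>0.$$
Here $A$ and $B$ interpolate the following values linearly and are constant for $r\ge4$.

| $r$ | 0 | 1 | 3/2 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| $A$ | 0 | 0 | 5/4 | 5/2 | 15/4 | 5 |
| $B$ | 1/2 | 1/2 | 1/2 | $\mu$ | $\mu$ | 0 |

**Lemma 4** *The mapping $G_\mu$ is monotone. It satisfies (3) with an absolute constant $C_0$ for every exponent in $(0,1]$. Moreover, $\|G_\mu(w)\|\ge\frac12\min\{r,1\}$, and*
$$G_\mu(w)=\tfrac12Jw\quad(r\le1),\qquad G_\mu(w)=\tfrac54w+\mu Jw\quad(2\le r\le3).$$

*Proof:* The last three statements can be read from the table. The mapping is bounded and Lipschitz with absolute constants, which gives (3).

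When $r$ is not a tabulated value and $v=v_1w/r+v_2Jw/r$,
$$v^{\mathrm T}G_\mu'(w)v=A'v_1^2+rB'v_1v_2+(A/r)v_2^2.$$
Since $A,A'\ge0$, this form is nonnegative if $(rB')^2\le4A'A/r$. The left side vanishes outside $(3/2,2)\cup(3,4)$ and is at most $4$ on these two intervals. There the right side is at least $25/3$ and $25/4$, respectively. Integration along segments gives monotonicity. □

Each problem has the form $F(x)=E\,\Phi(x/\ell)$. The mapping $\Phi$ will be monotone, with $\Phi(0)=0$, and will satisfy (3) with constant $C_1=2C_0+2$ for every exponent in $(0,1]$.

The scales are chosen as follows. Given a constant $\eta>0$, put $E=\varepsilon/\eta$. Let $\alpha_*$ be the smallest number in $\{1,\rho,\rho^2,\dots\}$ with
$$\ell:=\alpha_*E\ge(C_1/\eta)^{1/\nu}\delta.$$
It exists when $\delta/\varepsilon$ is small. Then $F$ satisfies (3) with constant $L$, and $\ell<\rho^{-1}(C_1/\eta)^{1/\nu}\delta$. Put
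$$\tau=\sigma\alpha_*,\qquad T=R/\ell.$$
If $\delta/\min\{\varepsilon,R\}$ is small enough, then $\alpha_*$, $\tau$ and $1/T$ are as small as we wish, uniformly in $\sigma$. Also,
$$\frac{T^2}{\tau^2}=\frac{R^2\varepsilon^2}{\sigma^2\eta^2\ell^4}\ge c_0K, \tag{12}$$
where $c_0>0$ depends only on $\nu$, $\rho$ and $\eta$.

We work in the variables $\xi=x/\ell$, $D=d/E$ and $a=\alpha/\alpha_*$. The formulas for the direction and for Step 4 keep their form, the value $a=1$ lies on the backtracking grid, and (9) becomes
$$-\Phi(\xi+aD)^{\mathrm T}D\ge\tau a\|D\|^2. \tag{13}$$
Finally, $\|F\|>\varepsilon$ is equivalent to $\|\Phi\|>\eta$.

**Problem 1** Let $\Omega=\mathbb R^4$, $\eta=1/4$ and
$$\mu=\tfrac85\tau,\qquad X_0=T^2-8,\qquad\omega=\sqrt{4\mu/X_0}.$$
For $\xi=(p,w)\in\mathbb R^2\times\mathbb R^2$, define
$$\Phi(p,w)=\Big(4\omega T\,G_0\big(\tfrac p{2T}\big),\ G_\mu(w)\Big).$$
The initial point has $\|p_0\|^2=X_0$ and $\|w_0\|^2=8$.

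Since $\omega T=O(\sqrt\tau)$, Lemma 4 shows that $\Phi$ has the required properties and that $0$ is its only zero. For $\|p\|\le2T$, the first block of $\Phi$ equals $\omega Jp$.

In this problem the vector $w$ circles in an annulus, and its trial point lands in the inner disc, where $\Phi$ is skew. The separating hyperplane then passes very close to the iterate. The step is short, so the direction restarts and produces almost the same trial point again. The slow rotation in $p$ keeps $w$ in the annulus.

**Theorem 3** *Let $b$ be as in Remark 1. There is $c>0$, depending only on $\nu$, $\rho$ and $b$, with the following property. If $\delta\le c\min\{\varepsilon,R\}$, then Problem 1 satisfies Assumption A. Run Algorithm 1 on it with any parameters $\beta_k$ satisfying (10), for example (6). Then, in every iteration $k\le cK$, all computed values of $F$ have norm greater than $\varepsilon$, and $\|x_k-x^*\|\ge R/2$. In particular, $N_\varepsilon>cK$.*

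*Proof:* All constants in $O(\cdot)$ are absolute, and $\tau$ and $1/T$ are small. We drop the index $k$ and mark the next iteration by $+$. Put
$$X=\|p\|^2,\quad W=\|w\|^2,\quad Q=\omega^2X,\quad V=W-2Q/\mu,\quad e=D+\Phi(\xi).$$
Initially $V=0$ and $e=0$. Assume that
$$\tfrac58X_0\le X\le X_0,\qquad |V|\le\tfrac1{10},\qquad\|e\|\le\tfrac\tau{100}. \tag{14}$$
We show that the last two conditions are preserved and that $0<X-X^+=O(\tau^2)$.

*The accepted step.* Since $2Q/\mu=8X/X_0$, (14) gives $4\tau\le Q\le6.4\tau$ and $4.9\le W\le8.1$. Thus $2.2<\|w\|<2.9$, and
$$\Phi(\xi)=(\omega Jp,\ \tfrac54w+\mu Jw),\qquad\|D\|^2=\tfrac{25}{16}W+O(\tau).$$
The trial point $\zeta=\xi+aD$ has the blocks
$$\zeta_p=p+a\,O(\sqrt\tau),\qquad\zeta_w=(1-\tfrac54a)w+a\,O(\tau).$$
For every $a\ge1$, we have $\|\zeta_w\|\ge a(0.55-O(\tau))>1/2$. Lemma 4 then gives
$$\|\Phi(\zeta)\|>1/4. \tag{15}$$

For $1\le a\le1.05$, we also have $\|\zeta_w\|<1$ and $\|\zeta_p\|\le2T$. Hence $\Phi(\zeta)=S\zeta$, where $S(p,w)=(\omega Jp,\frac12Jw)$ is skew-symmetric. On this interval the left side of (13) is the constant
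$$\varphi=-(S\xi)^{\mathrm T}D=Q+\tfrac\mu2W-(S\xi)^{\mathrm T}e=\mu W-\tfrac\mu2V-(S\xi)^{\mathrm T}e. \tag{16}$$
As $\|S\xi\|\le1.5$, we have $|(S\xi)^{\mathrm T}e|\le0.015\tau$, and so $|\varphi-1.6\tau W|\le0.1\tau$. Therefore
$$1.57\le\frac{\varphi}{\tau W}\le1.63.$$
Since $25/16=1.5625$ and $1.05\cdot25/16>1.64$, it follows that
$$\tau\|D\|^2\le\varphi<1.05\,\tau\|D\|^2.$$
So $a=1$ satisfies (13), while by monotonicity no $a\ge1.05$ does. The accepted value lies in $[1,1.05)$, and (15) holds at every trial point of this iteration.

*The new iterate.* For the accepted $a$,
$$\xi^+=\xi-\lambda S\zeta,\qquad\lambda=\frac{a\varphi}{\|S\zeta\|^2}.$$
By (15), $\lambda=O(\tau)$ and $\|\xi^+-\xi\|=O(\tau)$. From $\xi^{\mathrm T}S\zeta=a\varphi$, we get
$$(X^++W^+)-(X+W)=-\lambda a\varphi. \tag{17}$$
Similarly, $p^{\mathrm T}J\zeta_p=a(\omega X-(Jp)^{\mathrm T}e_p)$ gives
$$\begin{aligned}X-X^+&=2\lambda a\big(Q-\omega(Jp)^{\mathrm T}e_p\big)-\lambda^2\omega^2\|\zeta_p\|^2\\&=\lambda a\big(2Q+O(\tau^{3/2})\big).\end{aligned} \tag{18}$$
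Hence $0<X-X^+=O(\tau^2)$.

By (16), $2Q-\varphi=-\frac\mu2V+(S\xi)^{\mathrm T}e$. Also,
$$V^+-V=W^+-W+\frac8{X_0}(X-X^+).$$
Substituting (17) and (18) yields
$$V^+=\big(1-\tfrac12\lambda a\mu\big)V+\lambda a\chi,$$
where
$$|\chi|\le0.015\tau+O(\tau^{3/2}+\tau/T^2)\le0.08\tau=\mu/20.$$
Since $0<\frac12\lambda a\mu<1$, we conclude that $|V^+|\le1/10$.

*The new direction.* The mapping $\Phi$ is Lipschitz with constant $C_1$, so $y=\Phi(\xi^+)-\Phi(\xi)$ has norm $O(\tau)$. Moreover, $\|\Phi(\xi)\|>2$ and $D=-\Phi(\xi^+)+y+e$. By (7) and (10),
$$\|e^+\|\le|\beta^+|\,(\|y\|+\|e\|)\le b(O(\tau))\,O(\tau)\le\tau/100.$$
This is the only place where the restart property is used.

By induction, (14) holds until $X$ has fallen by $\frac38X_0$. This takes at least an absolute constant times $T^2/\tau^2$ iterations. During these iterations, $\|\Phi(\xi)\|>2$, (15) holds, and $\|\xi\|^2\ge\frac58X_0\ge T^2/4$. The result follows from (12). □

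**Remark 3** The jam does not depend on a special initial point. The same proof applies whenever the initial values satisfy $\frac34X_0<X<X_0$ and $|V|<1/10$, which defines an open set. Also, (17) shows that the iterates stay in the ball $\|x\|\le R$, so Theorem 3 holds for every $\Omega$ containing that ball. Steps 4 and 4′ agree on this problem, so changing only the projection does not help.

We now show that, under constraints, changing only the direction does not help either. For $\kappa\in(0,1]$, consider directions with
$$-F_k^{\mathrm T}d_k\ge\kappa\|F_k\|\|d_k\|,\qquad\|d_k\|\ge\kappa\|F_k\|. \tag{19}$$
The usual conditions $F_k^{\mathrm T}d_k\le-c_1\|F_k\|^2$ and $\|d_k\|\le c_2\|F_k\|$ imply (19) with $\kappa=\min\{c_1,c_1/c_2\}$.

**Problem 2** Let
$$\gamma=\frac{\rho\kappa^2}{16},\qquad\eta=\frac\gamma3,\qquad\omega=\frac\tau{2T},\qquad g=(\gamma/T,0,1),$$
and let $\psi(t)=\min\{\max\{t,0\},1\}$. Define $\Phi:\mathbb R^3\to\mathbb R^3$ as the sum of three monotone mappings:

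- $\psi(g^{\mathrm T}\xi)\,g$;
- $G_0$ acting on the coordinates $(\xi_2,\xi_3)$;
- $4\omega T\,G_0(\cdot/(2T))$ acting on the coordinates $(\xi_1,\xi_3)$.

The constraint set is the wedge $\Omega=\{\xi\mid|\xi_3|\le\gamma\xi_2\}$, and $\xi_0=(T,0,0)$.

The three terms have Hölder constants at most $2$, $C_0$ and $C_0$, and $0\in\Omega$ is a solution. When $\|(\xi_2,\xi_3)\|\le1$ and $\|(\xi_1,\xi_3)\|\le2T$,
$$\Phi(\xi)=\psi(g^{\mathrm T}\xi)\,g+S\xi,\qquad S\xi=\big(-\omega\xi_3,\ -\tfrac12\xi_3,\ \tfrac12\xi_2+\omega\xi_1\big), \tag{20}$$
where $S$ is again skew-symmetric.

**Theorem 4** *There is $c>0$, depending only on $\nu$, $\rho$ and $\kappa$, with the following property. If $\delta\le c\min\{\varepsilon,R\}$, then Problem 2 satisfies Assumption A, and Steps 3 and 4 with any directions satisfying (19) give $N_\varepsilon>cK$. For $\kappa=1/2$, this includes the directions of Step 2 and of Step 2′.*

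*Proof:* Suppose that $\xi=(t,0,0)$ with $T/2\le t\le T$. By (20),
$$\Phi(\xi)=tv,\qquad v=(\gamma^2/T^2,\ 0,\ \gamma/T+\omega).$$
Hence $\|\Phi(\xi)\|\ge\gamma/2>\eta$.

Let $q=D/\|D\|$. The vectors $v/\|v\|$ and $g$ both lie within $\gamma/T$ of $(0,0,1)$. So (19) implies $-q_3\ge\kappa/2$ and $-g^{\mathrm T}q\ge\kappa/2$.

Write the trial point as $\zeta=\xi+hq$, so that (13) reads $-\Phi(\zeta)^{\mathrm T}q\ge\tau h$. For $0<h\le1$, (20) gives
$$-\Phi(\zeta)^{\mathrm T}q=\psi(g^{\mathrm T}\zeta)\,|g^{\mathrm T}q|+\omega t|q_3|,\qquad\frac{\tau\kappa}8\le\omega t|q_3|\le\frac\tau2.$$
Thus every $h\le\kappa/8$ is accepted. Since $g^{\mathrm T}\zeta\le\gamma-h\kappa/2$, the first term vanishes for $h\ge\rho\kappa/8$. By monotonicity, every $h>1/2$ is therefore rejected. The first trial has
$$h=\|D\|/\alpha_*\ge\kappa\gamma/(2\alpha_*)>1/2.$$
Consequently, the accepted length satisfies $\rho\kappa/8\le h\le1/2$.

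At the accepted point, $\Phi(\zeta)=S\zeta$ and $\gamma\le-\zeta_3\le1/2$. It follows that
$$(S\zeta)_2\ge\gamma/2,\qquad|(S\zeta)_3|\le\tfrac14+\tau\le\tfrac12.$$
Hence $(S\zeta)_2\ge\gamma|(S\zeta)_3|$. The last two coordinates of $\xi-\lambda S\zeta$ thus lie in the polar of the planar cone $\{|\xi_3|\le\gamma\xi_2\}$, and the projection sets them to zero. Therefore $\xi^+=(t^+,0,0)$, with
$$\lambda=\frac{h\,\omega t|q_3|}{\|S\zeta\|^2}\le\frac\tau{\gamma^2},\qquad0<t-t^+=\lambda\omega|\zeta_3|\le\frac{\tau^2}{4\gamma^2T}.$$
So $t\ge T/2$ for all $k\le2\gamma^2T^2/\tau^2$, and (12) gives the bound.

It remains to check the last statement. Good directions satisfy (19) with $\kappa=1/2$. While $t\ge T/2$, the formula $\Phi(\xi)=tv$ gives
$$\|y_{k-1}\|\le\tfrac12\|F_{k-1}\|\le\|d_{k-1}\|.$$
By (7) and (8), the direction (5)–(6) then makes an angle of at most $\pi/4$ with $-F_k$ and has norm at least $\|F_k\|$. So it also satisfies (19). □

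## CONCLUSION

For solvable Hölder monotone equations and $\delta\le c\min\{\varepsilon,R\}$, the worst-case complexity of Shi's method has the exact order $R^2L^{4/\nu}\sigma^{-2}\varepsilon^{2-4/\nu}$. The automatic restart controls the direction. It can also return the method to the same weak separating hyperplane again and again. Aiming at the previous trial point forces the line search past that hyperplane and, together with the projection onto $\Omega\cap H_k$, gives the exponent $2/\nu$ up to logarithms.

These are worst-case results. The test problems depend on $\varepsilon$, and we make no claim about typical numerical performance. We have not shown that the bound for Algorithm 2 is attained. The sharp exponent of Algorithm 1 remains open in the plane, and in $\mathbb R^3$ without constraints.
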